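\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}[1][Proof]{\noindent{\bf #1:}}{\hfill$\blacksquare$\par\medskip}
\newcommand{\remark}{\medskip\noindent{\bf Remark.} }
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\D{\mathcal{D}}
\def\eps{\epsilon}

\begin{document}

\title{Charging for priority by the clock: optimal revenue and unique
equilibrium in an unobservable queue}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When priority is sold in an unobservable two-class queue, there are often
several steady-state equilibria. Haviv and Winter found how much an operator can
guarantee with prices that are random or cost-dependent but do not change over
time. We let prices depend on the clock, keeping arrivals exogenous, and solve
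the operator's problem for the preemptive $M/M/1$ queue with common, observable
or private waiting costs. A nearly flat price, interrupted by rare sales, earns
in every equilibrium the best steady-state revenue. No time-dependent prices
earn more in any equilibrium. For homogeneous customers, the ratio to the
Haviv--Winter revenue is unbounded in heavy traffic. We also show that if the
queue opens empty and closes at a known time, the equilibrium demand for
priority is unique under every price schedule. This holds for time-varying
Poisson arrivals and general service times, with one preemptive server or any
number of non-preemptive servers.
\end{abstract}

\section{Introduction}

An airport sells a fast track through security, and a computing center sells a
premium job class. In both cases a buyer gets two things. He passes the ordinary
customers who came before him, and he is not passed by the premium customers who
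come after him. The second benefit grows with the number of buyers. Hence the
same price may support an equilibrium in which all buy and another in which
nobody does. See~\cite{HH03}, Chapter~4 and in particular pp.~83--85. Multiple
equilibria arise also with general service times~\cite{CS}, with heterogeneous
waiting costs~\cite{CWX} and when the queue is observable~\cite{HH97}. For the
welfare effects of selling priority, see~\cite{GW}.

Haviv and Winter~\cite{HW} ask how much an operator can earn if it must expect
the worst equilibrium. Consider an $M/M/1$ queue with load $\rho$, unit mean
service time and unit waiting cost. In its best equilibrium a flat price can
earn $\rho/(1-\rho)^2$ per customer, but it can guarantee only $\rho/(1-\rho)$.
They show that a random price guarantees $-\log(1-\rho)/(1-\rho)$, and that no
price distribution under which ``all pay'' is the unique equilibrium does
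better. Those who draw low prices buy in any case, and this persuades the rest.
They give a similar scheme for heterogeneous customers whose costs the operator
observes. These are divide-and-conquer schemes in the sense of~\cite{Segal}
and~\cite{Winter}. See~\cite{HLR} for such schemes when a network good is sold
to buyers with private values. In all of them the seller pays for the guarantee
by giving discounts.

This paper shows that in a queue the guarantee can be had for free. The reason
is that the two benefits of priority look in opposite directions in time. Later
buyers raise its value, while earlier buyers \emph{lower} it. A steady-state
analysis records only the sum of the two effects. We keep the queue and the two
classes of~\cite{HW} and add one thing: customers know what time it is, and
prices may follow a schedule announced in advance. Prices do not depend on the
state of the queue or on anyone's decision, and arrival times remain exogenous.

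There are three results. First, with homogeneous customers, a nearly flat price
with rare sales makes ``all buy'' the unique equilibrium and earns the full
$\rho/(1-\rho)^2$. For $\rho=0.9$ this is $90$, against about $23$ for the
optimal time-independent random price.

Second, we find the optimal mechanism for every distribution of positive waiting
costs with a finite mean, whether the costs are observable or private. Its
revenue is that of the best steady-state equilibrium under the best flat price.
It earns this in every equilibrium, and no time-dependent mechanism earns more
in any equilibrium. The upper bound is the harder part. It rests on an
inequality for priority queues in which the premium share varies with time.

Third, if the queue opens empty and closes at a known time, then under
\emph{every} price mechanism all equilibria have the same demand for priority.
Here the arrival rate may vary and may exceed capacity, service times are
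general, and there is either one preemptive server or any number of
non-preemptive ones. Thus the classical multiplicity in the unobservable
two-class queue does not survive a closing time, however distant.

The spreading of an action from a region where it is dominant is a known idea;
see, e.g.,~\cite{Morris} and~\cite{FP}. Those arguments use strategic
complementarity, which fails here because earlier buyers discourage later ones.
In its place we use a maximum principle for the cumulative number of buyers. Our
upper bound is close in spirit to Ross's conjecture that fluctuating input
lengthens a queue, see~\cite{Rolski}, but it is a different inequality and we do
not use that result.

The model and the maximum principle are in Section~2. Sections~3 and~4 treat
homogeneous and heterogeneous customers, respectively. Section~5 treats a queue
that closes.

\section{The model}

Until Section~5 we consider a stationary $M/M/1$ queue that runs at all times
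$t\in\mathbb R$. The mean service time is the unit of time, so the arrival rate
is $\rho\in(0,1)$. Write $\beta=1-\rho$. Premium customers have
preemptive-resume priority over ordinary ones, and each class is served
first-come first-served (FCFS). If a constant fraction $m$ are premium, the mean
times in the system of the two classes are $1/(1-\rho m)$ and
$1/(\beta(1-\rho m))$. See~\cite{HH03}, pp.~83--84. The steady-state value of
priority is therefore
\[
f(m)=\frac{\rho}{\beta(1-\rho m)} .
\]
Note that $f$ is increasing and that $1/f$ is affine.

Waiting costs per unit of time are independent copies of a random variable
$C>0$ with $\E(C)<\infty$. A \emph{mechanism} specifies, measurably in $t$, the
distribution of the price $P\ge0$ of priority for a customer who arrives at $t$.
Prices are drawn independently, and ordinary service is free. If costs are
\emph{observable}, the distribution may depend also on the customer's cost. If
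they are \emph{private}, it may not. The mechanisms of~\cite{HW} are those that
do not depend on $t$.

A customer knows the mechanism, his arrival time, his cost and his price. He
sees neither the queue nor any service time. A (possibly mixed) strategy, common
to all customers, induces a \emph{profile} $q$, where $q(t)$ is the probability
that an arrival at $t$ buys. Profiles are measurable, and we identify those that
agree almost everywhere. Premium customers then arrive as a Poisson process with
rate $\rho q(t)$.

Tag a customer who arrives at $t$. Let $W_1(t)$ and $W_2(t)$ be his mean times
in the system as a premium and as an ordinary customer, and let
\[
V_q(t)=W_2(t)-W_1(t).
\]
A strategy is an \emph{equilibrium} if, for almost every $t$ and with
probability one, an arrival at $t$ buys when $P<CV_q(t)$ and does not buy when
$P>CV_q(t)$. Ties may be broken in any way. Let $\pi(t)$ be the mean payment of
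an arrival at $t$. The \emph{revenue} is the limit of
$T^{-1}\int_0^T\pi(t)\,dt$ as $T\to\infty$. Our upper bounds on it hold for the
upper limit, and our lower bounds for the lower limit.

As a premium customer, the tagged one waits for the premium work he finds, so
$W_1(t)$ depends only on $q$ before $t$. As an ordinary customer he waits for
all the work he finds, whose amount does not depend on $q$, and for later
premium arrivals. So $W_2(t)$ depends only on $q$ after $t$. Both increase with
$q$, and
\begin{equation}\label{bounds}
1\le W_1(t)\le 1/\beta\le W_2(t)\le 1/\beta^2 .
\end{equation}
Moreover, $V_q(t)>0$ unless $q=1$ before $t$ and $q=0$ after $t$, which can
happen for one $t$ at most. Hence in equilibrium all buy during a \emph{sale},
by which we mean a period with price zero.

Let $B$ be the length of the busy period that contains the tagged customer, and
let $N$ be the number served in it. They do not depend on who is premium, their
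law does not depend on $t$, and their tails decay exponentially. Put
\[
\eps(L)=2\,\E(B;\,B>L).
\]
This is positive and tends to zero exponentially as $L\to\infty$.

\begin{lemma}\label{local}
The function $V_q$ is continuous. If $|q-q'|\le\delta$ on $[t-L,t+L]$, then
$|V_q(t)-V_{q'}(t)|\le\eps(L)+2\delta\,\E(BN)$.
\end{lemma}

\begin{proof}
Every arrival or departure occurs at an arrival epoch (possibly $t$) plus a
finite, possibly empty, sum of service times. For fixed $t$, with probability
one, no two such expressions built on different arrival epochs are equal. A
small enough shift of $t$ then preserves the order of events up to the tagged
customer's departure, and changes his time in the system by no more than the
shift. For shifts below one, this time is at most $2$ plus the value of $B$ for
an arrival at $t+1$. Dominated convergence gives continuity.

For the second claim, give each customer an independent uniform variable and
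make him premium if it is below the profile. The tagged customer's time is at
most $B$. It is the same under $q$ and $q'$ unless somebody in his busy period
changes class. Given the arrivals and the service times, this has probability at
most $\delta N$ when $B\le L$. Apply this to both $W_1$ and $W_2$.
\end{proof}

The next lemma is the maximum principle. It says that priority is worth less at
$t$ if there are more buyers in every interval that ends at $t$ and fewer in
every interval that starts at $t$.

\begin{lemma}\label{max}
Let $q$ and $q'$ agree outside a bounded interval, and let
$\Delta(s)=\int_{-\infty}^s\rho\,(q-q')$.
\begin{enumerate}
\item[(i)] If $t$ maximizes $\Delta$, then $V_q(t)\le V_{q'}(t)$. The inequality
is strict if, in addition, $\Delta(s)<\Delta(t)$ for all $s<t$.
\item[(ii)] For all $t$, $|V_q(t)-V_{q'}(t)|\le K\sup|\Delta|$, where $K$ does
not depend on $q$, $q'$ or $t$.
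\end{enumerate}
\end{lemma}

\begin{proof}
Let $q_h=q'+h(q-q')$, $0\le h\le1$. Given the arrival epochs, the tagged
customer's mean times are multilinear in the buying probabilities of the
finitely many arrivals in the interval. Their derivatives in $h$ are thus sums
over these arrivals. By Mecke's formula (\cite{LP}, Theorem~4.1), the mean of a
sum over the points of a Poisson process is the integral, against the intensity,
of the mean of the summand for an extra point. Therefore
\begin{equation}\label{kernel}
\frac{d}{dh}V_{q_h}(t)=\int_t^\infty k_2(s)\,d\Delta(s)
-\int_{-\infty}^t k_1(s)\,d\Delta(s).
\end{equation}
Here $k_i(s)$ is the increase in $W_i(t)$, under $q_h$, when an extra customer
who arrives at $s$ is made premium instead of ordinary. As noted above, his
class is irrelevant to $W_1(t)$ if $s>t$ and to $W_2(t)$ if $s<t$.

Let $\sigma$ be his service time. For $s<t$ we have
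$k_1(s)=\E(\sigma-I(s,t))^+$, where $I(s,t)$ is the amount of time in $[s,t]$
with no other premium customer present. So $k_1$ is nondecreasing, lies in
$[0,1]$ and is positive near $t$.

For $s>t$, let $d$ be the departure time of the tagged ordinary customer without
the extra one. An extra premium customer delays him only if $s<d$. The delay
$\zeta$ is then the premium busy period started at $d$ by work $\sigma$, which
does not depend on $s$. So $k_2(s)=\E(\zeta;\,d>s)$ is nonincreasing and lies in
$[0,1/\beta]$.

Write $k_i(s)=\int_0^\infty 1\{k_i(s)>v\}\,dv$. The first integral
in~(\ref{kernel}) becomes a mixture of terms $\Delta(s)-\Delta(t)$ with
$t<s\le\infty$, of total weight $\sup k_2$. The second becomes a mixture of
terms $\Delta(t)-\Delta(s)$ with $-\infty\le s<t$, of total weight
$\sup k_1>0$. Both claims follow by integrating over $h$.
\end{proof}

\begin{corollary}\label{exist}
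Every mechanism has an equilibrium.
\end{corollary}

\begin{proof}
The profiles form a convex, compact and metrizable set in the weak-$*$ topology
of $L^\infty$. If $q_j\to q$ in this topology, their indefinite integrals
converge uniformly on bounded intervals. By Lemmas~\ref{local}
and~\ref{max}(ii), $V_{q_j}(t)\to V_q(t)$ for every $t$. Let $\P_t$ be the law
of $(C,P)$ at time $t$, and map $q$ to the set of profiles $q'$ with
\[
\P_t(P<CV_q(t))\le q'(t)\le\P_t(P\le CV_q(t)).
\]
This set is nonempty and convex. The two bounds are, respectively, lower and
upper semicontinuous in $V_q(t)$, so the graph is closed by Fatou's lemma. The
Kakutani--Fan--Glicksberg theorem gives a fixed point $q$. Let the indifferent
customers buy with the probability that yields $q$.
\end{proof}

\section{Profit maximization: Homogeneous customers}

In this section $C=1$. At a flat price between $f(0)$ and $f(1)$, both ``all
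buy'' and ``nobody buys'' are equilibria. One sale removes the second of them
from a selling period of any length.

\begin{theorem}\label{sale}
Let $p<f(1)-\eps(L)$. Suppose that the price is $p$ in a period $[0,T]$ and zero
in $(T,T+L]$. Then, whatever the prices at other times, in every equilibrium all
who arrive in $[0,T+L]$ buy.
\end{theorem}

\begin{proof}
Choose $\eta\in(0,L)$ with
$\E(B;\mbox{ somebody arrives in }(t,t+\eta))\le\eps(L)/2$. Suppose that $q=1$
on $[t+\eta,t+L]$. If $B\le L$ and nobody arrives in $(t,t+\eta)$, an ordinary
arrival at $t$ waits just as long as he would if all others were premium. Hence
$W_2(t)\ge1/\beta^2-\eps(L)$. By~(\ref{bounds}),
\[
V_q(t)\ge 1/\beta^2-1/\beta-\eps(L)=f(1)-\eps(L)>p,
\]
whatever the earlier customers do.

All buy during the sale. By the above, so do all who arrive in $[T-\eta,T]$,
then all who arrive in $[T-2\eta,T-\eta]$, and so on. Finitely many steps cover
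$[0,T]$.
\end{proof}

The length of the sale does not depend on $T$. So a periodic schedule with the
two prices $p$ and $0$ already earns $pT/(T+L)$, which can be made as close to
$f(1)$ as we wish. To reach $f(1)$ exactly we use the following
\emph{calendar}. Before time zero the price is zero. From then on, cycle
$k=1,2,\ldots$ consists of a selling period of length $k^2$ followed by a sale
of length $k$. The long-run fraction of time spent in sales is zero.

\begin{theorem}\label{homopt}
Use the calendar with the price $p_k=(f(1)-2\eps(k))^+$ in the $k$th selling
period. Then ``all buy'' is the unique equilibrium, and the revenue is
$f(1)=\rho/(1-\rho)^2$. No equilibrium of any mechanism has a higher revenue.
\end{theorem}

\begin{proof}
Since $p_k<f(1)$, ``all buy'' is an equilibrium. Theorem~\ref{sale}, applied to
each cycle with $p_k>0$, shows that there is no other. Its revenue is $f(1)$
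because $p_k\to f(1)$.

In any equilibrium of any mechanism,
\[
\pi\le qV_q=W_2-\big(qW_1+(1-q)W_2\big).
\]
The law of the number in the system does not depend on $q$. By Little's formula
the long-run average of $qW_1+(1-q)W_2$ is therefore $1/\beta$. Since
$W_2\le1/\beta^2$, the revenue is at most $f(1)$.
\end{proof}

\remark The ratio of $f(1)$ to the revenue of the random price of~\cite{HW} is
\[
\frac{\rho}{(1-\rho)\log(1/(1-\rho))},
\]
which tends to infinity as $\rho\to1$. It is computed in~\cite{HW} that $f(1)$
is also the revenue of the bidding scheme of~\cite{GH}, which has a continuum of
priority levels. Two levels and a clock earn as much.

\section{Profit maximization: Heterogeneous customers}

Now let $C$ be arbitrary, and write $Q(c)=\P(C\ge c)$. Define
\[
R^*=\left\{\begin{array}{ll}
\E(C)f(1)&\mbox{if costs are observable,}\\[3pt]
\max_{c>0}\ c\,Q(c)f(Q(c))&\mbox{if costs are private.}
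\end{array}\right.
\]
The maximum exists, since the function is upper semicontinuous and vanishes at
zero and at infinity. Let $c^*$ attain it, and let $m=Q(c^*)$. In each case
$R^*$ is the revenue of a steady-state equilibrium: all buy at the price
$Cf(1)$, or those with $C\ge c^*$ buy at the price $c^*f(m)$. These prices may
also have an equilibrium with no revenue at all.

With private costs and $m<1$, the induction of Theorem~\ref{sale} breaks down.
More than a fraction $m$ of the earlier customers may have bought, and this may
push the value of priority below $f(m)$. The maximum principle deals with this.

\begin{theorem}\label{hetero}
Use the calendar. In the $k$th selling period charge $C(f(1)-2\eps(k))^+$ if
costs are observable, and $c^*(f(m)-2\eps(k))^+$ if they are private. Then every
equilibrium has revenue at least $R^*$. With observable costs, ``all buy'' is
the unique equilibrium.
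\end{theorem}

\begin{proof}
With observable costs, $C$ cancels from each customer's decision, and the claim
follows from Theorem~\ref{homopt}.

Let costs be private. Suppose that a price $p<c^*(f(m)-\eps(L))$ is charged in
$[0,T]$ and that $(T,T+L]$ is a sale. We claim that every equilibrium satisfies
\begin{equation}\label{count}
\int_0^Tq(s)\,ds\ge m(T-L).
\end{equation}
Let $t$ be the first maximizer of $\Delta(s)=\int_0^s(m-q)$ on $[0,T+L]$. All
buy in the sale, so $t\le T$.

Assume that $t\ge L$. Let $q'$ equal $q$ on $[t-L,t+L]$ and $m$ elsewhere.
Lemma~\ref{max}(i), applied to the constant profile $m$ and to $q'$, gives
$f(m)\le V_{q'}(t)$. By Lemma~\ref{local},
\[
c^*V_q(t)\ge c^*(f(m)-\eps(L))>p .
\]
By continuity, $c^*V_q>p$ on some interval $[t-\eta,t]$. There all customers
with $C\ge c^*$ buy, so $q\ge m$ and $\Delta(t-\eta)\ge\Delta(t)$. This
contradicts the choice of $t$. Hence $t<L$ and
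$\Delta(T)\le\Delta(t)\le mL$, which is~(\ref{count}).

By~(\ref{count}), the integral of $\pi$ over cycle $k$ is at least
$c^*(f(m)-2\eps(k))\,m\,(k^2-k)$. The cycle has length $k^2+k$, a vanishing
fraction of the time elapsed since zero. So the revenue is at least
$c^*mf(m)=R^*$.
\end{proof}

The operator might hope to do better still by making demand fluctuate, since
priority is especially valuable when few have just bought and many are about to.
The next theorem rules this out.

\begin{theorem}\label{optimal}
No equilibrium of any mechanism has revenue above $R^*$. Hence the mechanisms of
Theorem~\ref{hetero} are optimal, and each of their equilibria has revenue
exactly $R^*$.
\end{theorem}

\begin{proof}
We show that in any equilibrium, for almost every $t$,
\begin{equation}\label{pointwise}
\pi(t)\le R^*\,\frac{V_q(t)}{f(q(t))}.
\end{equation}
With observable costs this holds because $\pi(t)\le\E(C)V_q(t)$ and
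$f(q(t))\le f(1)$. With private costs, write $V=V_q(t)$, which is positive for
almost every $t$. Let $x_p$ be the probability that an arrival at $t$ who is
offered the price $p$ buys. Then $x_p\le Q(p/V)$, so $p\,x_pf(x_p)\le R^*V$.
Divide by $f(x_p)$ and average over $p$. Since $1/f$ is affine, we
get~(\ref{pointwise}).

Now apply Theorem~\ref{ineq} below with $L=\sqrt T$, and let $T\to\infty$.
\end{proof}

\remark Let $\rho=0.9$ and let $C$ be uniform on $[1,2]$. A flat price above
$2f(0)=18$ has an equilibrium in which nobody buys. The scheme of~\cite{HW},
which needs observable costs, earns
$9\int_0^1(1+v)/(1-0.9v)\,dv\approx38.6$. Here $R^*=135$ with observable costs
and $R^*=90$ with private costs.

\subsection{When the premium share varies with time}

For a constant profile, $V_q/f(q)=1$. We show that no profile has a larger
long-run average.

\begin{theorem}\label{ineq}
For every profile $q$ and all $T\ge2L>0$,
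\[
\int_0^T\frac{V_q(t)}{f(q(t))}\,dt\le T+\frac{T\eps(L)+2L/\beta^2}{f(0)} .
\]
\end{theorem}

The proof is a verification argument, as in optimal control. We first construct
the functions it needs. Letter subscripts denote partial derivatives. For
$u\ge0$ and $l>0$ let
\[
\gamma(u,l)=e^{\beta(1-u/l)},\qquad \Gamma(u,l)=\int_0^l\gamma(u,k)\,dk .
\]

\begin{lemma}\label{aux}
There are continuously differentiable functions $\phi$ and $H$ on
$(0,\infty)^2$ such that, with $F(u,y)=y\phi(u,y)$, for all $0<y\le u$ and
$z>0$,
\begin{equation}\label{A}
\begin{split}
(1+z)F_u(u,y)+(z-y)F_y(u,y)&-y\Gamma_u(u,y)\\
&\le yH_u(u,z)+(z-y)H_z(u,z),
\end{split}
\end{equation}
\begin{equation}\label{Bd}
H(u,z)\ge(1+z)\phi(u,u)-\Gamma(u,u).
\end{equation}
The functions $\phi$, $H$, $\Gamma$ and their first derivatives decay
exponentially as $u\to\infty$, uniformly when the second argument stays in a
compact subset of $(0,\infty)$.
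\end{lemma}

\begin{proof}
Given $(u,l)$, put $\xi=u/l-1$, $b=1/(1+l)$ and $\alpha=1-b=lb$. Thus
$\gamma=e^{-\beta\xi}$. Let
\[
I_j=\int_0^\xi v^je^{-\beta(\xi-v)-bv}\,dv\quad(j=0,1),\qquad
\omega=\alpha I_0,\qquad \psi=b(\gamma+\omega).
\]
We have $\partial I_0/\partial\xi=\gamma-bI_0$ and
$\partial I_0/\partial b=-I_1$. Also, $\xi_u=1/l$, $\xi_l=-(1+\xi)/l$ and
$b_l=-b^2$. Regarding $\omega$ and $\psi$ as functions of $(u,l)$, we get
\begin{equation}\label{id}
\omega=(1+l)\psi-\gamma,\qquad \omega(u,u)=0,\qquad l\omega_u+\omega=l\psi,
\end{equation}
and
\begin{align}
\psi+\omega_l&=b\big[(1+b\xi)I_0-\xi\gamma+b(I_0+\alpha I_1)\big],\label{p1}\\
l(\psi_u+\psi_l)+\psi+\omega/l
&=b\big[I_0+\xi\psi-\rho\xi\gamma+\psi+\alpha b(I_0+\alpha I_1)\big].\label{p2}
\end{align}
Both of these are nonnegative when $l\le u$, that is, when $\xi\ge0$. Indeed,
\[
I_0\ge\gamma\int_0^\xi e^{-bv}\,dv\ge\frac{\xi\gamma}{1+b\xi},
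\]
which settles~(\ref{p1}). It also settles~(\ref{p2}), because
\[
I_0+\xi\psi=(1+\alpha b\xi)I_0+b\xi\gamma
\ge\alpha(1+b\xi)I_0+b\xi\gamma\ge\xi\gamma .
\]

Define
\[
\phi(u,l)=\int_0^l\psi(u,k)\,dk,\qquad
H(u,z)=(1+z)\phi(u,z\wedge u)-\Gamma(u,z\wedge u),
\]
where $z\wedge u=\min(z,u)$. For $\xi\ge0$ we have
$I_j\le\xi^{j+1}e^{-\min(\beta,b)\xi}$. This justifies differentiation under the
integral signs and gives the claimed decay. By~(\ref{id}),
\[
H_z=\phi+\omega,\qquad H_u=(1+z)\phi_u-\Gamma_u+(z-u)^+\psi,
\]
where the functions on the right are evaluated at $(u,z\wedge u)$. So $H$ is
continuously differentiable. By~(\ref{p1}) it is convex in $z$. For $z\ge u$ it
equals the right-hand side of~(\ref{Bd}), which is affine in $z$. This
proves~(\ref{Bd}).

Fix $u$ and $z$. The left-hand side of~(\ref{A}) minus its right-hand side,
divided by $y$, is
\[
J(y)=(1+z)\phi_u-\Gamma_u-H_u(u,z)+\frac{z-y}{y}\big[\phi+y\psi-H_z(u,z)\big].
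\]
Here and below, functions without arguments are evaluated at $(u,y)$. The
formulas for $H_u$ and $H_z$ show that $J(z\wedge u)=0$. Differentiating,
\[
J'(y)=(1+z)\psi_u-\gamma_u-\frac z{y^2}\big[\phi+y\psi-H_z(u,z)\big]
+\frac{z-y}{y}(2\psi+y\psi_l).
\]
By~(\ref{id}), $(1+z)\psi_u-\gamma_u=(z-y)\psi_u+\psi-\omega/y$. Also
$\phi=H_z(u,y)-\omega$ for $y\le u$. Therefore
\[
J'(y)=\frac z{y^2}\big[H_z(u,z)-H_z(u,y)\big]
+\frac{z-y}{y}\Big[y(\psi_u+\psi_l)+\psi+\frac\omega y\Big].
\]
By the convexity of $H$ in $z$ and by~(\ref{p2}), both terms are nonnegative for
$y<z$ and nonpositive for $y>z$. So the maximum of $J$ on $(0,u]$ is
$J(z\wedge u)=0$. This is~(\ref{A}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ineq}]
Assume first that $q$ is periodic and bounded away from zero. Let $a=\rho q$,
and let $\langle\cdot\rangle$ denote the average over a period. We show that
\begin{equation}\label{two}
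\langle(1-a)W_1\rangle=1,\qquad \langle(1-a)W_2\rangle\le1/\beta .
\end{equation}
Since $1/\beta-1=f(0)=(1-a)f(q)$, this gives $\langle V_q/f(q)\rangle\le1$.

\medskip\noindent{\it Step 1: the premium class.}
Let $X(t)$ be the number of premium customers present, so that $W_1=1+\E(X)$. It
is a birth and death process with rates $a(t)$ and $1$, dominated by the total
number in the system, and its law is periodic. We have
\[
\frac d{dt}\,\E\Big(\frac{X(X+1)}2\Big)=a\,\E(X+1)-\E(X)=1-(1-a)W_1 .
\]
Averaging gives the first part of~(\ref{two}).

\medskip\noindent{\it Step 2: the ordinary class.}
Let $\tau(t,x)$ be the first time at which work $x$ present at $t$, together
with the premium work arriving after $t$, is cleared. For a function $h(t,x)$
write $\bar h(t,x)=\int_0^\infty h(t,x+v)e^{-v}\,dv$, so that
$\bar h_x=\bar h-h$ almost everywhere. Define
\[
\theta(t,x)=\E\,\tau(t,x)-t-x,\qquad u=\bar\theta,\qquad y=u-\theta,
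\qquad z=\bar y,
\]
and let $y_0(t)=y(t,0)$ and $z_0(t)=z(t,0)$. Since $\theta\ge0$ and
$\theta(t,0)=0$,
\begin{equation}\label{space}
u_x=y,\qquad z_x=z-y,\qquad y\le u,\qquad u(t,0)=y_0(t).
\end{equation}
Now $1+y_0(t)$ is the mean premium busy period started by one customer at $t$.
Clearing first the work $x$ and then one more customer shows, by the strong
Markov property, that $y(t,x)=\E\,y_0(\tau(t,x))$. By comparison with constant
arrival rates, $y_0$ takes values in $[\inf a,\rho/\beta]$, and hence so do $y$
and $z$. In particular, $u$ grows linearly in $x$.

Let $\D=\partial_x-\partial_t$ denote the derivative along the lines $t+x=w$. If
$h(t,x)=\E\,g(\tau(t,x))$ for a function $g$ of at most linear growth,
conditioning on the first premium arrival gives
\[
h(t,w-t)=e^{-\int_t^wa}g(w)+\int_t^wa(s)e^{-\int_t^sa}\,\bar h(s,w-s)\,ds .
\]
So $h$ is absolutely continuous on these lines, and $\D h=a(\bar h-h)$. Taking
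$g(s)=s$, then $g=y_0$, and then adding the results, we get
\begin{equation}\label{time}
\D\theta=a(1+y),\qquad \D y=a(z-y),\qquad \D u=a(1+z).
\end{equation}

For $\kappa>0$ write $\hat h(t)=\int_0^\infty\kappa e^{-\kappa x}h(t,x)\,dx$.
Substituting $x=w-t$ and using~(\ref{time}), we find that
$\hat\theta'=\kappa\hat\theta-a(1+\hat y)$. For $\kappa=1$ this reads
\begin{equation}\label{y0}
y_0'=y_0-a(1+z_0).
\end{equation}
From now on take $\kappa=\beta$. The work an arrival finds, plus his own, is
exponential with rate $\beta$. Hence $W_2=1/\beta+\hat\theta$. By periodicity,
$\beta\langle\hat\theta\rangle=\langle a(1+\hat y)\rangle$. Integration by parts
gives $\hat\theta=\hat u-\hat y=y_0+\hat y/\beta-\hat y$. Together,
\begin{equation}\label{goal}
\langle(1-a)W_2\rangle-1/\beta
=\langle\hat\theta-a/\beta-a\hat\theta\rangle=\langle a(\hat y-y_0)\rangle .
\end{equation}
It remains to show that this is not positive.

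\medskip\noindent{\it Step 3: a bound at each time.}
We claim that for each $t$,
\begin{equation}\label{jensen}
\hat y-y_0\le-\int_0^\infty y\,\Gamma_u(u,y)\,dx-\Gamma(y_0,y_0).
\end{equation}
Suppress $t$, and extend $u$ and $y$ to $-1\le x<0$ by $u=y_0(1+x)$ and $y=y_0$.
For $x>-1$, the measure $y(s)\,ds/u(x)$ is a probability measure on $[-1,x]$.
Under it $u(x)/y(s)$ has mean $1+x$. By Jensen's inequality,
\[
e^{-\beta x}\le\int_{-1}^x\gamma(u(x),y(s))\,\frac{y(s)}{u(x)}\,ds .
\]
Multiply by $\beta y(x)$, integrate over $x>-1$ and change the order of
integration. The substitution $k=vl/w$ shows that
$\beta\int_v^\infty\gamma(w,l)\,dw/w=-\Gamma_u(v,l)$. We obtain
\[
(e^\beta-1)y_0+\hat y\le-\int_{-1}^\infty y\,\Gamma_u(u,y)\,ds .
\]
The interval $[-1,0]$ contributes
$\Gamma(0,y_0)-\Gamma(y_0,y_0)=e^\beta y_0-\Gamma(y_0,y_0)$ to the right-hand
side. This proves~(\ref{jensen}).

\medskip\noindent{\it Step 4: averaging.}
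By~(\ref{space}) and~(\ref{time}), inequality~(\ref{A}) multiplied by $a$ says
that
\[
\D\big[F(u,y)\big]-a\,y\,\Gamma_u(u,y)\le a\,\partial_x\big[H(u,z)\big].
\]
Integrate over $x>0$ and average over a period. All terms decay exponentially in
$x$. By periodicity the first term may be integrated along the lines $t+x=w$, so
it contributes $-\langle F(y_0,y_0)\rangle$. Hence
\[
\Big\langle-a\int_0^\infty y\,\Gamma_u(u,y)\,dx\Big\rangle
\le\big\langle y_0\phi(y_0,y_0)-aH(y_0,z_0)\big\rangle .
\]
Combining this with~(\ref{jensen}), (\ref{Bd}) and~(\ref{y0}),
\[
\langle a(\hat y-y_0)\rangle
\le\big\langle\phi(y_0,y_0)\,[\,y_0-a(1+z_0)\,]\big\rangle
=\langle\phi(y_0,y_0)\,y_0'\rangle=0,
\]
since the last integrand is the derivative of a periodic function.
By~(\ref{goal}), the proof of~(\ref{two}) is complete.

\medskip\noindent{\it Step 5: general profiles.}
Given any $q$ and $\delta\in(0,1)$, let $q'$ be the profile with period $T$ that
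equals $\max(q,\delta)$ on $[0,T)$. We have shown that
$\int_0^TV_{q'}/f(q')\le T$, and the integrand is nonnegative. On $[L,T-L]$,
Lemma~\ref{local} gives
\[
V_q/f(q)\le V_{q'}/f(q')+\eps(L)/f(0)+O(\delta).
\]
On the rest of $[0,T]$ use $V_q/f(q)\le1/(\beta^2f(0))$. Now let $\delta\to0$.
\end{proof}

\remark For a constant profile, $y=z=a/(1-a)$ and $u=y(1+x)$, and every
inequality in Steps~3 and~4 is an equality. The functions in Lemma~\ref{aux}
were chosen so that this holds for all constant profiles at once.

\section{When the queue closes}

Suppose now that the queue opens empty at time $0$, admits customers until a
commonly known time $T$, and serves all whom it admits. Arrivals are Poisson
with a positive integrable rate $\lambda(t)$ on $[0,T]$. Service times are
independent and identically distributed, positive, and have a finite mean. No
stability condition is imposed. There are still two classes, each served FCFS,
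and the system has either
\begin{enumerate}
\item[(a)] one server and preemptive-resume priority, or
\item[(b)] $n\ge1$ identical servers and non-preemptive priority.
\end{enumerate}
Costs, mechanisms, profiles, $V_q$ and equilibria are defined as in Section~2.

\begin{theorem}\label{unique}
In both cases, for observable or private costs, every mechanism has an
equilibrium, and all of its equilibria have the same profile.
\end{theorem}

\begin{proof}
Every customer's time in the system is bounded by the total work of the day,
which has a finite mean. With this bound, the proof that $V_q$ is continuous
(Lemma~\ref{local}) applies in both cases. We next check Lemma~\ref{max}, for
$\Delta(s)=\int_0^s\lambda\,(q-q')$ on $[0,T]$, with strictness claimed only for
$t>0$. The kernels $k_1$ and $k_2$ are now bounded by the mean total work, the
tagged and the extra customers included. In case~(a) nothing else changes, as
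their form and monotonicity did not rely on exponential service or on a constant
arrival rate.

In case~(b), assign the service times to customers in the order in which they
start service. This does not change the law of the system. The epochs at which
services start then depend on the arrival epochs but not on the classes. The
tagged customer's mean service time is the same in both classes, so we need only
follow the start of his service. This is unaffected by reordering those who go
before him, or those who go after him. In particular, the class of the extra
customer is again irrelevant to $W_1(t)$ if $s>t$ and to $W_2(t)$ if $s<t$,
and~(\ref{kernel}) holds.

Let the tagged customer be premium, and let $s<t$. If the extra customer is
premium, we may let him yield to all premium customers who arrive before $t$. If
he is ordinary, we may let him precede all ordinary ones. The two systems then
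agree until $t$, and his class matters only if he is still waiting at $t$. This
is the event $A_s$ that, in the system without him, no server is idle and no
ordinary customer starts service during $[s,t]$. On $A_s$ he has affected nobody
before $t$. So the delay $\zeta_1\ge0$ he causes by going first does not depend
on $s$. Since $A_s$ grows with $s$, the kernel $k_1(s)=\E(\zeta_1;A_s)$ is
nondecreasing.

To see that it is positive near $t>0$, take $\delta\in(0,t)$ such that a service
time exceeds $\delta$ with positive probability, and let $s\in(t-\delta,t)$.
With positive probability exactly $n$ other customers arrive before $t$, all in
$(t-\delta,s)$ and all with service times above $\delta$. Then $A_s$ occurs.
Their services almost surely end at distinct times, so $\zeta_1>0$.

Let the tagged customer be ordinary, let $s>t$, and let $d$ be the start of his
service without the extra customer. An extra ordinary customer does not affect
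him. An extra premium customer affects him only if $s<d$. In that case we may
let the extra customer yield to all others who go before the tagged one, so that
he takes the latter's place at $d$. The resulting delay $\zeta_2\ge0$ does not
depend on $s$, and $k_2(s)=\E(\zeta_2;\,d>s)$ is nonincreasing.

Thus Lemma~\ref{max} holds in both cases. Its part~(ii) gives existence, as in
Corollary~\ref{exist}.

Finally, suppose that $q\ne q'$ are equilibrium profiles. Exchanging them if
necessary, $\Delta$ has a positive maximum on $[0,T]$. Let $t>0$ be its first
maximizer. By Lemma~\ref{max}(i), $V_q(t)<V_{q'}(t)$, and by continuity
$V_q<V_{q'}$ on some interval $[t-\eta,t]$. A customer who arrives in this
interval and may buy in the first equilibrium has $P\le CV_q<CV_{q'}$. So he
buys for sure in the second. Hence $q\le q'$ on the interval, and
$\Delta(t-\eta)\ge\Delta(t)$. This contradicts the choice of $t$.
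\end{proof}

So, once there is a closing time, the operator has only to make the profile it
wants an equilibrium. In the next corollary $V_1$ and $V_m$ are the values of
priority in the closing queue under the constant profiles $1$ and $m=Q(c^*)$.

\begin{corollary}
Consider the preemptive $M/M/1$ queue with load $\rho<1$, open during $[0,T]$.
Charge $CV_1(t)$ at time $t$ if costs are observable, and $c^*V_m(t)$ if they
are private. The unique equilibrium profile is $q=1$ or $q=m$, respectively, and
$T^{-1}\int_0^T\pi\to R^*$ as $T\to\infty$. No choice of mechanisms and
equilibria gives a higher upper limit.
\end{corollary}

\begin{proof}
By construction it is an equilibrium that all buy, or that those with
$C\ge c^*$ buy, respectively. Theorem~\ref{unique} gives uniqueness.

Obtain the closing queue from the stationary one by deleting the arrivals
outside $[0,T]$. For $t\in[L,T-L]$, the tagged customer has the same time in the
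two systems when $B\le L$. So, for profiles that agree on $[0,T]$, the two
values of priority differ there by at most $\eps(L)$. Elsewhere both lie in
$[0,1/\beta^2]$. Taking $L=\sqrt T$ gives the limit $R^*$. The upper bound
follows in the same way from Theorem~\ref{ineq} and from~(\ref{pointwise}),
whose proof is unchanged.
\end{proof}

\remark Take $C=1$ in this queue. At any flat price above $f(0)$, ``nobody
buys'' is an equilibrium, and so it is the only one, however long the day. This
supports the pessimistic criterion of~\cite{HW}. Yet under the price $V_1(t)$,
which is close to the higher value $f(1)$ except near the two ends of the day,
the only equilibrium is ``all buy.''

\end{document}
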